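# The Cost of Saturation in Revenue-Driven Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that maximizes revenue times a logit purchase probability stops responding to the user once a purchase looks certain. We determine what this saturation costs a strategic user in the model of Alimohammadi, Galgana, and Golrezaei, with $d$ binary features, hard filters, bounded soft reports, and a fixed outside option. Item revenues are arbitrary within a fixed ratio $e^\Gamma>1$. For integer loss targets up to a small multiple of $d$, we give a closed formula for the worst-case number of reports, tight up to polynomial factors at every catalog size. The minimax loss after $T$ reports is $(1+o(1))\Gamma d/(e\log T)$ when $T\to\infty$, $\log T=o(d)$, and the catalog size may exceed $T$ by a large enough polynomial in $d$. The plan attaining this bound requires random features and claims to dislike them. Without such contradictory reports, subexponential effort leaves loss $\Omega(d)$ on unrestricted catalogs. We also find the minimax loss, up to constants, for a scale with $2K+1$ evenly spaced levels, when $T$ lies between $d$ and a small power of the catalog size.

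## 1 Introduction

A shopping assistant can adjust a user's stated preferences to counter a platform's interest in profitable items. Alimohammadi, Galgana, and Golrezaei [1] show that a line search cancels a known linear revenue bias, provided that purchase probability is sensitive enough to reported match. That sensitivity decays exponentially as the match rises. When many products look good, even a small item-specific commission can decide the recommendation.

We ask: *if revenues differ by only a fixed factor, how much does saturation cost the user, and how fine must the interface be for the user to work around it?* Without saturation the answer is immediate. If the platform added log revenue directly to reported match, and revenues differed by a factor of at most $e^\Gamma$, one truthful report would lose at most $\Gamma$.

The logit platform behaves very differently. First, we determine the worst-case effort up to polynomial factors. On large catalogs, the loss $\Gamma$ is multiplied asymptotically by $d/(e\log T)$, even for an adaptive user. Second, a simple non-adaptive plan attains this loss. It uses hard filters to make every eligible item look worse, which restores the platform's sensitivity. Third, we determine the order of the loss on a finite rating scale, in the range $d\le T\le N^c$ for catalogs of at most $N$ items. Matching a continuous interface up to constants takes order $\log^2d$ levels for polynomial-size catalogs and order $d$ levels for unrestricted ones.

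## 2 Model

**User and catalog.** We use the model of [1] with all reporting bounds equal to one. The user has preferences $s\in[-1,1]^d$. The hidden catalog $\mathcal X\subseteq\{0,1\}^d$ has at most $N\le 2^d$ items, and item $x$ has match $\langle s,x\rangle$. For an outside option $m_0$, put
$$f(m)=\frac1{1+e^{m_0-m}},\qquad \ell(m)=\log f(m).$$

**Reports and platform response.** A report specifies forbidden features $\mathcal F_0$, required features $\mathcal F_1$, and a soft vector $w$ on all features, including the filtered ones. The *expressive* interface allows any $w\in[-1,1]^d$. The *$K$-step* interface allows entries in $\{0,\pm1/K,\dots,\pm1\}$, so $K=1$ is the ternary interface. The platform returns a filter-feasible item maximizing the score
$$\log R(x)+\ell(\langle w,x\rangle).$$
Ties are broken uniformly. If no item is feasible, the filters are ignored. Revenues are positive and satisfy
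$$R(x)\le e^\Gamma R(y)\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$

Throughout, $\Gamma>0$ and $m_0$ are fixed and known. Constants may depend on them, and $d$ is sufficiently large.

**Effort and loss.** Plans may be randomized and adaptive. The *loss* is the gap in match between the best catalog item and the best item seen. Let $T^*(\Delta,N)$ be the fewest expressive reports that give loss less than $\Delta$ with probability at least $1/2$ on every instance. Let $L_\infty(T,N)$ and $L_K(T,N)$ be the minimax expected losses after $T$ expressive or $K$-step reports. Our expected-loss results also hold for the logit utility gap used in [1] (Appendix B).

## 3 Costs and remedies of saturation

### 3.1 The optimal number of expressive reports

For a loss target $\Delta$, define
$$\alpha=\frac\Gamma\Delta,\qquad q=\begin{cases}\alpha(1+\alpha)^{-1-1/\alpha},&\alpha<1,\\ 1,&\alpha\ge1,\end{cases}\qquad \Lambda=d\log(1+q).$$

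**Theorem 1.** *There is a constant $C$ such that, for every integer $1\le\Delta\le d/C$ and every $N\le2^d$,*
$$\min\{\Lambda^{-C}(1+q)^d,\ d^{-C}N\}\ \le\ T^*(\Delta,N)\ \le\ \min\{\Lambda^{C}(1+q)^d,\ dN+1\}.$$
*The bound $\Lambda^C(1+q)^d$ is attained without adaptivity.*

Up to polynomial factors, the user must either list the catalog or send $(1+q)^d$ reports. The base is at most $5/4$ when $\Delta>\Gamma$ and jumps to $2$ when $\Delta\le\Gamma$. Inverting the formula gives the sharp leading constant.

**Corollary 2.** *If $T\to\infty$, $\log T=o(d)$, and $N\ge d^CT$ for a large enough constant $C$, then*
$$L_\infty(T,N)=(1+o(1))\,\frac{\Gamma d}{e\log T}.$$

### 3.2 Reporting with anchors

An *anchor* is a feature that the user requires but reports as maximally disliked. Each anchor lowers the reported match of every feasible item by one.

> **Algorithm 1: Anchored reporting**
>
> **Input:** preferences $s$, an integer $\Delta>\Gamma$, and a budget $T$.
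>
> 1. Set $\lambda=\Gamma d/\Delta$, $a=(\lambda+2)/d$, and $b=\lceil\log\lambda+|m_0|\rceil+3$.
> 2. Repeat $T$ times independently:
>    - Draw $j$ uniformly from $\{0,\dots,\lceil\lambda\rceil+b+1\}$, and draw a uniform $j$-subset $F\subseteq[d]$.
>    - Require $F$. Report $w_i=-1$ on $F$ and $w_i=as_i$ elsewhere.
> 3. Return the best item seen.

Together with preliminary reports that cover optimal items with very few features, this gives the non-adaptive bound in Theorem 1. The contradiction between filters and soft weights cannot be avoided.

**Proposition 3.** *Suppose every report must satisfy $w_i\ge0$ for $i\in\mathcal F_1$. On unrestricted catalogs, every plan with at most $2^{d/5}$ reports has worst-case expected loss $\Omega(d)$.*

Anchors also combine with the line search of [1]. Under the following condition, only the unexplained part of revenue enters the exponent.

**Proposition 4.** *Let $R_0(x)=p_0+\langle p,x\rangle$ be known, with $p_0>0$, $p\ge0$, and $\rho=\max_ip_i/p_0$. Suppose (1) holds for $R/R_0$ in place of $R$. If $\Delta$ is as in Theorem 1 and*
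$$\frac\Gamma\Delta+\rho\le1-\frac{3\Delta}{\Gamma d},$$
*then $d^{O(1)}(1+q)^d$ non-adaptive reports give loss less than $\Delta$ with probability at least $1/2$.*

For any fixed $\rho<1$, polynomial effort therefore gives loss $O(d/\log d)$. No condition on the logit slope or on gaps between items is needed.

### 3.3 When the rating scale is finite

**Theorem 5.** *There is a constant $c>0$ such that, uniformly over integers $K\ge1$, $N\le2^d$, and $d\le T\le N^c$,*
$$L_K(T,N)=\Theta\!\left(d\cdot\min\left\{1,\ \frac1{\log T}+\frac{\sqrt{\log N\cdot\min\{d,K\log T\}}}{K\log T}\right\}\right).$$
*The upper bound is attained without adaptivity. In the same range, $L_\infty(T,N)=\Theta(d/\log T)$.*

In this range, a finite scale is within a constant factor of the expressive interface exactly when
$$K=\Omega\big(\min\{\log N\,\log T,\ \sqrt{d\log N}\}\big).$$
Three special cases are:

| Case | Order of the minimax loss |
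|---|---|
| Ternary reports | $d$ |
| $N$ polynomial in $d$ | $d/\log d+d/\sqrt K$ |
| $N=2^d$ | $\min\{d,\ (1+d/K)\,d/\log T\}$ |

In particular, ternary plans need exponentially many reports to guarantee loss $o(d)$, even when they are adaptive and may mention every feature.

## 4 Why does additional effort buy so little?

**Anchors must be guessed.** Here is the intuition behind Corollary 2. For a match gap $\Delta$ to outweigh revenue, the user must report preferences at scale about $\Gamma/\Delta$. An item with $k$ liked features then has reported match about $\Gamma k/\Delta$, and that many anchors are needed to bring it out of saturation. The anchors must all belong to the hidden best item. Random anchors do so with probability about $(k/d)^{\Gamma k/\Delta}$, which is smallest at $k=d/e$.

**A fine scale permits understatement.** The optimal plan scales preferences by about $e\log T/d$. On a coarse scale, the user must imitate these small weights by random rounding. A larger catalog contains more items that benefit from the rounding errors, so it calls for more levels.

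**Scope.** These results are asymptotic and worst-case, and they assume that the platform keeps its scoring rule when it sees contradictory reports. The constant $c$ in Theorem 5 is small and is not optimized. That theorem does not cover budgets between $N^c$ and $N$.

## Appendix contents

- Appendix A: Related work.
- Appendix B: Notation and basic facts.
- Appendix C: Formal statements and proofs.

## A Related work

**Expressive and strategic reporting.** The closest work is [1]. Its Theorem 3 tolerates item-specific revenue errors under a gap condition involving $\ell'$ at the best item's reported match. That slope is exponentially small when the reported match is linear in $d$. The proof of its Theorem 4 handles arbitrary hard filters by taking $m_0=-d/2-3\log d$ and exponentially large catalogs. Our lower bounds keep $m_0$ fixed, and those in Theorems 1 and 5 account for catalog size and have matching upper bounds.

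Theorem 5 of [1] treats ternary plans that are sparse or non-adaptive. Ours removes both restrictions, although it uses item-specific revenue where theirs is exactly linear. Dong, Jhunjhunwala, and Kanoria [4] study message precision and menu size for an assistant that shares the user's objective.

**Search with restricted oracles.** Cohen-Addad et al. [2] optimize an unknown objective over a known family using comparisons. Here the objective is known and the family is hidden. Guessing a random part of an optimal solution is the idea behind monotone local search [7].

For $\alpha<1$, our base $1+q$ equals the approximate brute-force base $1+(r-1)^{r-1}/r^r$ of Esmer et al. [6, Theorem 5.1] at $r=1+\Delta/\Gamma$. The binomial optimization is theirs. Their lower bound concerns membership queries. Our contribution is to show that the same count governs a biased optimization oracle with arbitrary real weights and filters.

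**Tools.** We use partitioning to list solutions [11], ε-nets [9], randomized rounding [12], and the entropy argument of [10]. Lemma 9 adapts known inclusions for random $0/1$ polytopes [5, 8], and we prove the version needed.

## B Notation and basic facts

Logarithms are natural. We identify items with their feature sets, write $w(D)=\sum_{i\in D}w_i$, and let $x^*$ be a best item. The function $\ell$ is negative and concave, with $0<\ell'=1-f<1$. Define the saturation level
$$m_*=m_0-\log(e^\Gamma-1),\qquad\text{so that }\ \Gamma+\ell(m_*)=0.$$

**Small optimal items.** Suppose log revenues have range at most $\Gamma'$, and the unfiltered report $w=-\mathbf 1$ returns $y$. Then $\ell(-|y|)\ge\ell(-|x^*|)-\Gamma'$. This gives $|y|\le|x^*|+\Gamma'+2|m_0|+\log2$, and hence
$$\text{loss}\le2|x^*|+\Gamma'+O(1). \tag{2}$$

**Utility.** The utility $\log(e^{m_0}+e^m)$ of [1] has derivative $f(m)<1$, so utility loss is at most match loss. In each hard instance below, the best match is at least $d/4$ and the guaranteed gap is at most $d/8$. Passing to utility multiplies that guarantee by at least $f(d/8)=1-o(1)$.

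**Counting.** Let $P(k,j)=\binom kj/\binom dj$. This is the probability that a uniform $j$-set lies in a fixed $k$-set. It is also the probability that a uniform $k$-set contains a fixed $j$-set.

For $\alpha<1$, put
$$\lambda=\alpha d,\qquad\beta=\frac\alpha{1+\alpha},\qquad\pi=\frac q{1+q}.$$
Since $1/4\le q/\alpha\le1/e$, we have $\lambda/5\le\Lambda\le\lambda/e$. The assumption $\Delta\le d/C$ lets us take $\lambda$ larger than any needed constant. From $q=\beta(1-\beta)^{1/\beta-1}$ and $q/\alpha=(1-\beta)^{1/\beta}$, we obtain
$$P(k,j)=e^{-\Lambda}\,\frac{\Pr[\mathrm{Bin}(k,\beta)=j]}{\Pr[\mathrm{Bin}(d,\pi)=j]}\,(q/\alpha)^{j-\beta k}. \tag{3}$$
Both binomials have mean at most $\lambda$. By Markov's inequality, each puts half its mass on $[0,2\lambda]$. Each therefore has probability $\Omega(1/\lambda)$ at its mode.

## C Formal statements and proofs

All lower bounds use one construction. Fix a nonempty set $\mathcal Y$ of *decoys* with revenue $e^\Gamma$. Add a random *target* $x\notin\mathcal Y$ with revenue $1$. A report *exposes* $x$ if $x$ is feasible and scores at least as high as every feasible decoy. A feasible decoy with reported match at least $m_*$ has nonnegative score, so it prevents exposure.

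**Lemma 6.** *Consider a class of reports that is closed under removing all filters. If each report exposes the target with probability at most $\xi$, then any plan with $T$ reports sees the target with probability at most $2T\xi$.*

*Proof.* Run the plan on $\mathcal Y$ alone, so that its reports are independent of $x$. If neither a report nor its unfiltered version exposes $x$, adding $x$ leaves the set of possible responses unchanged. This includes the case in which infeasible filters are ignored. Couple the two runs and take a union bound over these $2T$ reports. □

A *cell* is the intersection of a subcube of $\{0,1\}^d$ with a halfspace.

**Lemma 7.** *For any distribution $\nu$ on $\{0,1\}^d$ and any $0<\eta\le1$, some set of at most $3d^2/\eta$ points in the support of $\nu$ meets every cell of measure at least $\eta$.*

*Proof.* Halfspaces cut out at most $2\sum_{i\le d}\binom{2^d-1}{i}\le2^{d^2+1}$ subsets of the cube [3]. Thus there are at most $3^d2^{d^2+1}\le e^{d^2}$ cells. A sample of size $\lceil2d^2/\eta\rceil$ misses a given cell of measure at least $\eta$ with probability at most $e^{-2d^2}$. A union bound finishes the proof. □

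### C.1 Proof of Theorem 1

Theorem 1 follows from the next statement after enlarging $C$.

**Theorem 8.** *For some constant $C$ and every integer $1\le\Delta\le d/C$:*

*(a) At most $\Lambda^Ce^\Lambda$ non-adaptive reports give loss less than $\Delta$ with probability at least $1/2$.*

*(b) At most $dN+1$ adaptive reports list the catalog.*

*(c) There is a distribution on instances with $s=\mathbf 1$ and at most $N$ items on which every $T$-report plan has loss $\Delta$, except with probability at most $T(\Lambda^Ce^{-\Lambda}+d^C/N)$.*

**Proof overview.** Enough anchors inside $x^*$ make the logit slope nearly one. For the converse, we delete $\Delta$ features from the target. If its soft weights are small on average, the deletion costs less than the revenue it gains. If they are large, the smaller item is already saturated. A report escapes both cases only by requiring many features of the target.

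*Proof of (a).* If $\alpha\ge1$, use full filters to test all $2^d=e^\Lambda$ vectors. Assume now that $\alpha<1$. Since $\Delta$ is an integer, $\alpha\le\Gamma/(\lfloor\Gamma\rfloor+1)<1$. Thus the reports of Algorithm 1 are valid for large $d$. Put $k=|x^*|$ and $k_0=\max\{\Delta,\log^2d\}/3$.

**Preliminary reports.** If $\Delta\ge\log^2d$, submit $w=-\mathbf 1$. By (2), its loss is less than $\Delta$ whenever $k<k_0$. If $\Delta<\log^2d$, test every vector with fewer than $k_0$ features. This takes $\exp(O(\log^3d))\le e^\Lambda$ reports. We may therefore assume $k\ge k_0$.

**A successful anchor set.** Let $h_0=\lfloor(k+1)\beta\rfloor$, a mode of $\mathrm{Bin}(k,\beta)$, and let $h=h_0+b$. Then $h\le3k/4$, and Algorithm 1 draws $j=h$ with probability $\Omega(1/\lambda)$. Suppose it does so and $F\subseteq x^*$. Then
$$\langle w,x^*\rangle\le-h+a(k-h)\le(1+\alpha)(\beta k-h)+2\le3-b\le m_0-\log\lambda. \tag{4}$$
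Hence $\ell'(\langle w,x^*\rangle)\ge\lambda/(\lambda+1)$.

A feasible item $y$ agrees with $x^*$ on $F$. If $\langle s,x^*-y\rangle\ge\Delta$, concavity gives
$$\ell(\langle w,x^*\rangle)-\ell(\langle w,y\rangle)\ge\frac{\lambda}{\lambda+1}\,a\Delta=\Gamma+\frac\Gamma{\lambda+1}.$$
By (1), such an item cannot be returned.

**Probability of success.** Each factor of $P(k,h)=\prod_{i<h}\frac{k-i}{d-i}$ is at least $k/(4d)$. If $k\ge d/100$, equation (3) and $|h_0-\beta k|\le1$ give
$$P(k,h)\ge400^{-b}P(k,h_0)\ge\lambda^{-O(1)}e^{-\Lambda}.$$
If $k<d/100$, we use $k\ge\Delta/3$ to get
$$-\log P(k,h)\le(\alpha k+b+1)\log\frac{4d}k\le\frac{\log400}{100}\lambda+O(\log^2\lambda)\le\frac\lambda5\le\Lambda.$$
Each report thus succeeds with probability at least $\Lambda^{-O(1)}e^{-\Lambda}$. Independent repetition proves (a).

*Proof of (b).* Filters fixing a prefix of the coordinates reveal whether some item has that prefix, and return such an item if one exists. Start with one unfiltered report and explore the prefix tree of the catalog. At each internal node, a known item certifies one child, and one report tests the other. There are at most $dN$ internal nodes.

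*Proof of (c).* First suppose $\alpha<1$. Set
$$h=\lfloor(d+1)\pi\rfloor,\qquad k=\lceil(h+\Gamma+|m_*|)/\beta\rceil.$$
We have $k/d=\pi/\beta+O(1/\lambda)$ and $\pi/\beta=(1+\alpha)^{-1/\alpha}/(1+q)\in[0.29,0.5]$. Hence $d/4\le k\le2d/3$ and $\Delta\le k/3$. Since $h$ is a mode of $\mathrm{Bin}(d,\pi)$ and $|h-\beta k|=O(1)$, equation (3) gives
$$P(k,h)=O(\lambda e^{-\Lambda}).$$

Let the target be a uniform $k$-set, and let $\nu$ be uniform on $(k-\Delta)$-sets. We may assume $N>3d^2$, since otherwise the claim is vacuous. Choose $\mathcal Y$ by Lemma 7 with $\eta=3d^2/(N-1)$. Every decoy has loss $\Delta$.

Fix a report and put $j=|\mathcal F_1|$. If $j\ge h$, it exposes the target with probability at most $P(k,h)$. Suppose $j<h$.

**Random deletion.** Fix a feasible target $x$, and let $\bar w$ be the average of $w$ on $x\setminus\mathcal F_1$. Choose a uniform $\Delta$-subset $D\subseteq x$ and put $y=x\setminus D$. Since $j\le\beta k$, the probability that $D$ avoids $\mathcal F_1$ is at least
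$$\Big(1-\frac j{k-\Delta}\Big)^\Delta\ge(1-3\beta/2)^\Delta\ge e^{-3\beta\Delta}\ge e^{-3\Gamma}.$$

Conditionally on this event, $w(D)\le\Delta\bar w$ with probability at least $1/d$. To see this, generate $D$ as a random arc in a random cyclic order of $x\setminus\mathcal F_1$. In every order, the arcs have average weight $\Delta\bar w$, so at least one qualifies.

When both events occur, $y$ is feasible. With revenue $e^\Gamma$, it would strictly outscore $x$:

- If $\bar w\le\alpha$, then $\langle w,x-y\rangle\le\Gamma$. Since $0<\ell'<1$, the revenue advantage wins.
- If $\bar w>\alpha$, then $y$ is saturated, because
$$\langle w,y\rangle\ge-j+\alpha(k-j-\Delta)=(1+\alpha)(\beta k-j)-\Gamma\ge m_*. \tag{5}$$

**Passing to the chosen decoys.** Let $U$ be the cell of feasible vectors whose reported match exceeds that of every feasible decoy. It misses $\mathcal Y$, so $\nu(U)<\eta$. If $x$ is exposed, its random deletion lies in $U$ with probability at least $e^{-3\Gamma}/d$. A random deletion from a uniform target has law $\nu$. Therefore
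$$\Pr[x\text{ is exposed}]\le e^{3\Gamma}d\,\nu(U)=O(d^3/N).$$
Lemma 6 now proves (c) for $\alpha<1$.

If $\alpha\ge1$, take instead $k=\lfloor d/2\rfloor$ and $h=k-\Delta+1$. Since $\Delta\le\Gamma$,
$$P(k,h)=\binom{d-h}{\Delta-1}\Big/\binom dk\le d^{O(1)}2^{-d}.$$
For $j<h$, the deletion avoids $\mathcal F_1$ with probability at least $d^{-\Gamma}$. We always have $\bar w\le1\le\alpha$, so only the first case above arises. The rest of the argument is unchanged. □

### C.2 Proof of Corollary 2

**Proof overview.** We apply Theorem 8 on either side of the claimed loss.

*Proof.* Fix $0<\varepsilon<1$, and let $\Delta_\pm$ be an integer nearest to $(1\pm\varepsilon)\Gamma d/(e\log T)$. Both values tend to infinity and are $o(d)$. Since $q\sim\alpha/e$ as $\alpha\to0$, the corresponding exponents satisfy $\Lambda_\pm\sim(\log T)/(1\pm\varepsilon)$.

The budget allows $T^{\Omega(1)}$ independent runs of Theorem 8(a) at $\Delta_+$. Loss never exceeds $d$, so the expected loss is at most
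$$\Delta_++d\,2^{-T^{\Omega(1)}}=(1+o(1))\Delta_+.$$
At $\Delta_-$, the exceptional probability in Theorem 8(c) is $o(1)$. Let $\varepsilon\to0$. □

### C.3 Proof of Proposition 3

**Proof overview.** Without negative weights on required features, filters cannot offset saturation.

*Proof.* Take $s=\mathbf 1$, $k=\lfloor d/2\rfloor$, $h=\lfloor d/4\rfloor$, and $\Delta=\lfloor\varepsilon d\rfloor$ for a small constant $\varepsilon\le1/8$. The target is a uniform $k$-set, and all $(k-\Delta)$-sets are decoys.

Suppose a report requires $j<h$ features. From a feasible target, delete the $\Delta$ unrequired features of least weight. The two cases in the proof of Theorem 8(c) apply, except that the term $-j$ in (5) can be replaced by zero. The resulting bound is
$$\alpha(k-j-\Delta)\ge\Gamma/(8\varepsilon)\ge m_*$$
for small enough $\varepsilon$. So this report exposes no target. A report with $j\ge h$ exposes the target with probability at most $2^{-h}$. Apply Lemma 6. □

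### C.4 Proof of Proposition 4

**Proof overview.** Anchors supply the slope needed for the tangent argument of [1, Theorem 3].

*Proof.* Log revenues have range at most $\Gamma+\log(1+d)$, so the preliminary reports of Theorem 8(a) still work by (2).

For each anchor set $F$, let $w^t$ equal $-1$ on $F$ and $as-tp$ elsewhere, where $0\le t\le(1+1/\lambda)/p_0$. Outside $F$, its entries have magnitude at most $\alpha+\rho+3/\lambda\le1$.

Let $F\subseteq x^*$ have the successful size $h$. By (4) and $p\ge0$, the slope $g(t)=\ell'(\langle w^t,x^*\rangle)$ is at least $\lambda/(\lambda+1)$. By continuity, some allowed $t$ satisfies $tg(t)=1/R_0(x^*)$. At this $t$, concavity of $\log$ and $\ell$ gives, for every feasible $y$,
$$\log\frac{R_0(x^*)}{R_0(y)}+\ell(\langle w^t,x^*\rangle)-\ell(\langle w^t,y\rangle)\ge a\,g(t)\langle s,x^*-y\rangle.$$
If the match gap is at least $\Delta$, the right side is at least $\Gamma+\Gamma/(\lambda+1)$. Replacing $R_0$ by $R$ costs at most $\Gamma$.

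Since $\|p\|_1\le p_0d$, rounding $t$ to a grid of spacing $\Gamma/(3(\lambda+1)p_0d)$ changes each score by at most $\Gamma/(3(\lambda+1))$. The advantage of $x^*$ remains positive. Submitting all $O(\lambda d)$ grid values for each anchor set proves the claim. □

### C.5 Proof of Theorem 5

**Proof overview.** The upper bound rounds an anchored report at random. For the lower bound, we choose decoys whose convex hull contains large parts of three balls. If a report exposes many targets, their average is close to the center of the cube. Two perturbations of this average force the report to have small total weight on the less valuable features. On a finite scale, a few coordinates then account for all of that weight, and a third perturbation gives a contradiction.

**Lemma 9.** *Let $s\in[0,1]^d$, $g\in[1/4,3/4]^d$, $r>0$, and $\theta\in\mathbb R$. There are $O(d^5e^{384r^2})$ items, each of match at most $\theta+1$, whose convex hull contains*
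$$\{z\in[0,1]^d:\ \|z-g\|_2\le r,\ \langle s,z\rangle\le\theta\}.$$

*Proof.* Let $\nu$ be the product distribution on $\{0,1\}^d$ with mean $g$. Fix $w\in\mathbb R^d$ and $z\in[0,1]^d$ with $\|z-g\|_2\le r$. We first show that
$$\nu\{y:\langle w,y\rangle\ge\langle w,z\rangle\}\ge e^{-192r^2}/1600. \tag{6}$$

Wherever $|z_i-g_i|>1/8$, replace $z_i$ by $1$ if $w_i\ge0$ and by $0$ otherwise. The resulting vector $z'$ satisfies $\langle w,z'\rangle\ge\langle w,z\rangle$ and $\|z'-g\|_2\le6r$. Its fractional coordinates lie in $[1/8,7/8]$.

Let $\nu'$ be the product distribution with mean $z'$, and put $X=\langle w,y-z'\rangle$ for $y\sim\nu'$. Each summand satisfies $\mathbb EX_i^4\le\frac{64}7(\mathbb EX_i^2)^2$, so $\mathbb EX^4\le10(\mathbb EX^2)^2$. Hölder's inequality and Cauchy–Schwarz give
$$\tfrac1{10}\mathbb EX^2\le(\mathbb E|X|)^2=4(\mathbb EX^+)^2\le4\,\mathbb EX^2\,\Pr[X\ge0].$$
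Thus $\Pr[X\ge0]\ge1/40$, which also holds if $X\equiv0$. Moreover,
$$\sum_y\frac{\nu'(y)^2}{\nu(y)}=\prod_i\Big(1+\frac{(z'_i-g_i)^2}{g_i(1-g_i)}\Big)\le e^{192r^2}.$$
Another application of Cauchy–Schwarz proves (6).

By Lemma 7, a set $\mathcal Y_0$ of size $O(d^2e^{192r^2})$ meets all the halfspaces in (6). By separation, its convex hull contains every $z\in[0,1]^d$ with $\|z-g\|_2\le r$.

Cut this hull by $\langle s,z\rangle\le\theta$. The resulting polytope has at most $|\mathcal Y_0|^2$ vertices, since each new vertex lies on an old edge. It is contained in $[0,1]^d\cap\{\langle s,z\rangle\le\theta\}$. Every vertex of the latter polytope lies on a cube edge whose endpoints have match at most $\theta+1$. By Carathéodory's theorem, each vertex of the cut hull is therefore a convex combination of $d+1$ items of match at most $\theta+1$. Collect these items. □

*Proof of Theorem 5.* Write $\tau=\log T$, $n=\log N$, and $v=\min\{d,K\tau\}$.

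**Upper bound.** Set
$$a=\frac\tau{8d},\qquad E=\frac{4\sqrt{nv}}K,\qquad E'=E+|m_0|+1.$$
It suffices to achieve expected loss $O(E'/a)$. This is trivial if $E'>ad$, so assume $E'\le ad$. Then $n\le v$. Indeed, this is clear if $v=d$, and it follows from $E\le\tau/8$ if $v=K\tau$.

First submit $w=-\mathbf 1$. By (2), this suffices if $k=|x^*|<E'/a$. For each remaining report, draw $j$ uniformly from $\{0,\dots,\lfloor2ad\rfloor\}$ and use a uniform $j$-set $F$ as anchors. Outside $F$, round each $as_i$ independently and without bias to a neighboring multiple of $1/K$.

The rounding errors have magnitude at most $1/K$ and total variance at most $d\min\{K^{-2},a/K\}\le v/K^2$. Condition on $F$. By Bernstein's inequality and $n\le v$, the total error on a given item exceeds $E$ in magnitude with probability at most
$$2\exp\Big(-\frac{E^2}{2v/K^2+2E/(3K)}\Big)\le2e^{-3n}.$$
With probability at least $1/2$, all catalog items therefore have error at most $E$ in magnitude.

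Suppose $k\ge E'/a$, and put $h=\lfloor2ak\rfloor\le k/2$. Then
$$P(k,h)\ge\Big(\frac k{2d}\Big)^{2ak}\ge e^{-2ad}=T^{-1/4}.$$
If $F\subseteq x^*$ has size $h$ and the error bound holds, then $\langle w,x^*\rangle\le-h+ak+E\le m_0$. The slope of $\ell$ there is at least $1/2$. By concavity, the returned item $y$ satisfies $\langle w,x^*-y\rangle\le2\Gamma$, so its loss is at most $(2\Gamma+2E)/a$.

Each report succeeds with probability $\Omega(T^{-1/4}/\tau)$. Since $T\ge d$, the probability that all fail is at most $1/d$. This proves the upper bound, including the expressive bound on taking $K=d$.

**The first term of the lower bound.** Apply Theorem 8(c) with $\Delta=\lfloor\Gamma d/(10\tau)\rfloor$. For small enough $c$, we have $\Gamma<\Delta\le d/C$, $\Lambda\ge2\tau$, and $Td^C/N=o(1)$. Hence $L_K\ge L_\infty=\Omega(d/\tau)$.

**The instance for the second term.** We may assume that $4$ divides $d$, by making up to three features absent from all items. Split the features into equal halves $A$ and $B$. Set
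$$\sigma=\min\Big\{1,\frac d{4000K\tau}\Big\},\qquad M=400\sigma K\tau\le\frac d{10},\qquad r^2=\frac n{1000},$$
$$\varepsilon=\min\Big\{\frac14,\frac r{2\sqrt M}\Big\},\qquad G=\frac{\sigma\varepsilon d}5.$$
Taking $c\le1/32000$ ensures $32\tau\le r^2\le d/1000$. We have $M=\Theta(v)$ and $\sigma=\Theta(v/(K\tau))$, so
$$G=\Theta\Big(\frac{d\min\{v,\sqrt{nv}\}}{K\tau}\Big)=\Theta\Big(d\min\Big\{1,\frac{\sqrt{nv}}{K\tau}\Big\}\Big).$$
The last step is immediate when $v=K\tau$, and it uses $n\le d$ when $v=d$. It remains to prove $L_K=\Omega(G)$. We may assume $G\ge2$, since otherwise the first term suffices.

Let $s$ equal $1$ on $A$ and $\sigma$ on $B$. Draw the target uniformly among items with $d/4$ features in each half. Its match is $\theta_0=(1+\sigma)d/4$.

Write $(u_A,u_B)$ for the vector that is constant on each half. Apply Lemma 9 with radius $r$ and threshold $\theta_0-G$ at the three centers
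$$g^1=(\tfrac14,\tfrac14),\qquad g^2=(\tfrac12-\tfrac\sigma4,\tfrac58),\qquad g^3=(\tfrac12,\tfrac12-\varepsilon).$$
Let $\mathcal Y$ be the union of the three resulting sets. Then $|\mathcal Y|=O(d^5N^{0.384})<N$, and every decoy has loss at least $G-1$. By Lemma 6, it suffices to show that each report exposes the target with probability less than $1/(4T)$.

**The average exposed target.** Suppose some report exposes a set $\mathcal E$ of targets with probability at least $1/(4T)$. Then
$$|\mathcal E|\ge\frac1{4T}\binom{d/2}{d/4}^2\ge2^dT^{-4}.$$
Let $z$ be the average of $\mathcal E$. Subadditivity of entropy and Pinsker's inequality give $\log|\mathcal E|\le d\log2-2\|z-\frac12\mathbf 1\|_2^2$. Hence $\|z-\frac12\mathbf 1\|_2^2\le2\tau$.

Put $I=\{i:|z_i-\frac12|\le\frac14\}$. Its complement has at most $32\tau$ coordinates and contains every filtered coordinate.

Every feasible decoy has reported match below $m_*$. Because it has the higher revenue, it also has reported match below that of each exposed target. A point $z'\in\operatorname{conv}\mathcal Y$ that agrees with $z$ outside $I$ is a convex combination of feasible decoys. Every such point therefore satisfies
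$$\langle w,z'\rangle<\min\{m_*,\langle w,z\rangle\}. \tag{7}$$

We apply (7) to three points. Each lies in the cube and agrees with $z$ outside $I$. Write $W_A=w(I\cap A)$ and $W_B=w(I\cap B)$.

*The total weight is small.* Let $z^1$ equal $1/4$ on $I$ and $z$ elsewhere. Then $\|z^1-g^1\|_2^2\le32\tau\le r^2$. Its match is at most $\theta_0/2+d/1000\le\theta_0-G$. Thus (7) gives $(W_A+W_B)/4-32\tau<m_*$, and so
$$W_A+W_B<200\tau.$$

*Little of that weight is on $B$.* Let $z^2=z-\frac\sigma4\mathbf 1_{I\cap A}+\frac18\mathbf 1_{I\cap B}$. Then $\|z^2-g^2\|_2\le\sqrt{2\tau}+\frac14\sqrt{32\tau}\le r$. Its match is at most
$$\theta_0-\tfrac\sigma4(0.499d)+\tfrac{\sigma d}{16}\le\theta_0-\tfrac{\sigma d}{20}\le\theta_0-G.$$
Now (7) gives $W_B<2\sigma W_A$. If $W_B>0$, then $W_A<200\tau$. In all cases,
$$KW_B<400\sigma K\tau=M.$$

*The remaining features can be reduced at no cost.* Starting from $I\cap B$, remove coordinates of positive weight until the remaining set $D$ has $w(D)\le0$. Each removal lowers the integer $Kw(D)$ by at least one. Hence $|B\setminus D|\le M+32\tau$ and $|D|\ge d/5$.

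Let $z^3=z-\varepsilon\mathbf 1_D$. Its match is at most $\theta_0-G$, and
$$\|z^3-g^3\|_2\le\sqrt{2\tau}+\varepsilon\sqrt{M+32\tau}\le\sqrt{8\tau}+r/2\le r.$$
Thus (7) applies to $z^3$. But $\langle w,z^3\rangle=\langle w,z\rangle-\varepsilon w(D)\ge\langle w,z\rangle$, a contradiction.

Every plan therefore misses the target with probability at least $1/2$. Its expected loss is at least $(G-1)/2\ge G/4$. □
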